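# Partial Monotonicity and Optimal Constrained Maximization of Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric submodular functions, such as mutual information and the cut functions of graphs and hypergraphs, are common objectives in sensor placement, active learning and data summarization. Without constraints, the best ratio for maximizing them with polynomially many value queries is $1/2$. The best ratio under constraints has remained open, even for a cardinality constraint. Algorithms designed for symmetric functions guarantee $0.432$, and no algorithm for general non-monotone submodular functions can guarantee $0.471$.

We close this gap with a $(1/2-\varepsilon)$-approximation algorithm for cardinality constraints (including exact ones), matroid constraints and solvable down-closed convex bodies. The algorithm also works online, where its $1/2$-regret grows as the square root of the number of rounds. One step of our analysis parallels the partial monotonicity approach of Mualem and Feldman. Although the monotonicity ratio of a symmetric function is typically zero, we show that a lower bound by graph cuts suffices to obtain the optimal guarantee.

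## 1 Introduction

Many machine learning tasks ask for a few items that are informative about the items left out. A standard example is sensor placement in Gaussian processes, where one maximizes the mutual information between the observed and the unobserved locations [18]. Objectives of this kind are submodular, and they are also *symmetric*: a set and its complement have the same value.

A symmetric function is monotone only if it is constant. Hence, the classical guarantee of the greedy algorithm does not apply to these objectives. Krause et al. [18] recovered it for sensor placement by assuming that the space is discretized finely enough to make the objective almost monotone on small sets. Without such an assumption, one faces the following question.

> What is the best approximation ratio for maximizing a non-negative symmetric submodular function subject to a cardinality or matroid constraint?

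Feige et al. [12] proved that beating $1/2$ requires exponentially many value queries, even with no constraint. Lee et al. [19] obtained $1/3-\varepsilon$ for a matroid constraint, and Feldman [13] improved this to $\frac12(1-e^{-2})-o(1)\approx0.432$. Recently, algorithms that ignore symmetry have overtaken this bound. Aggarwal and Lu [2] obtained $4/9-\varepsilon$, and Aggarwal and Du [1] obtained $2\sqrt3-3-\varepsilon\approx0.464$. Chen et al. [9] then characterized the optimal ratio $\chi$ for general non-negative submodular functions under a matroid constraint. Since $\chi<0.471$ [2, 9], any further progress must use symmetry.

We use a notion from the work of Mualem and Feldman [21] on partial monotonicity. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *$m$-monotone* if $f(T)\ge m\cdot f(S)$ whenever $S\subseteq T\subseteq\mathcal N$. The largest such $m\in[0,1]$ is its *monotonicity ratio*, a notion that also appears in the thesis of Iyer [17]. The basic tool of [21] is the bound

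$$\mathbb E[f(O\cup D)]\ge\Big(1-(1-m)\max_{u}\Pr[u\in D]\Big)\cdot f(O)\tag{1}$$

for a submodular $f$, a fixed set $O$ and a random set $D$. They prove it by using the Lovász extension to replace $D$ with a chain of sets, and then crediting each set of the chain with the part of $f(O)$ that it retains.

For a symmetric function that vanishes on the empty set, this credit is zero because $f(\mathcal N)=0$. We show, however, that along any single chain one can do much better. The value of $O$ can be split among the edges of a bipartite graph, and the graph records both how much of this value each set retains and which elements gain the remainder.

### 1.1 Our Results

We prove the following results for non-negative symmetric submodular functions.

- There is a $(1/2-\varepsilon)$-approximation algorithm for maximizing the multilinear extension subject to any solvable down-closed convex body (Theorem 4.1). Its online version has $1/2$-regret $O(\sqrt L)$ over $L$ rounds (Theorem 4.2).
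- The ratio $1/2-\varepsilon$ can be obtained subject to a matroid constraint (Theorem 5.1), and also when exactly $k$ elements must be chosen (Theorem 5.2).
- If the function is $m$-monotone, the same algorithms achieve $(1+m)/2-\varepsilon$ without knowing $m$. This is optimal for every $m$ (Theorem 5.3). The inapproximability is a simple consequence of [12], so our contribution is on the algorithmic side.

Thus, for symmetric functions, a matroid constraint does not lower the optimal approximation ratio. It does lower it both for monotone functions and for general non-monotone functions.

### 1.2 Additional Related Work

Ageev and Sviridenko [3] obtained the ratio $1/2$ for Max-Cut with given part sizes, using a linear program that requires the graph explicitly. General symmetric functions cannot be reduced to this case by approximating them everywhere with a cut function, as this can lose a factor of $\Omega(|\mathcal N|)$ [11]. Our graph provides only a one-sided bound and appears only in the analysis. Its weights are second differences of the kind used to decompose circular metrics [4, 10].

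Our algorithm runs online gradient ascent [24] on a surrogate direction that satisfies a linear comparison inequality. This framework is due to earlier work. It goes back to non-oblivious local search [15, 23], and we use it in the form developed in [1, 2, 9]. The curve along which we sample gradients modifies the trajectory of Measured Continuous Greedy [14]. Holding some elements back for part of such a trajectory is an idea used in [6].

## 2 Preliminaries and Basic Observations

Let $n=|\mathcal N|$. We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, and we let $f(u\mid S)=f(S+u)-f(S)$. The function $f$ is *submodular* if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. It is *symmetric* if $f(S)=f(\mathcal N\setminus S)$ for all $S$. Algorithms access $f$ through value queries, and for simplicity we allow them exact arithmetic and sampling over the reals.

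The characteristic vector of $S$ is $\mathbf 1_S$, the coordinate-wise product is $\odot$, and $\mathbf x\wedge\frac12$ is the vector with coordinates $\min\{x_u,1/2\}$. A non-empty compact convex set $P\subseteq[0,1]^{\mathcal N}$ is *down-closed* if $\mathbf 0\le\mathbf y\le\mathbf x\in P$ implies $\mathbf y\in P$. It is *solvable* if linear functions can be maximized over it in polynomial time.

For $\mathbf x\in[0,1]^{\mathcal N}$, let $\mathtt R(\mathbf x)$ contain each element $u$ independently with probability $x_u$. The *multilinear extension* of $f$ is $F(\mathbf x)=\mathbb E[f(\mathtt R(\mathbf x))]$. When $f$ is submodular, the derivative $\partial_uF(\mathbf x)=\mathbb E[f(u\mid\mathtt R(\mathbf x)-u)]$ is non-increasing in $\mathbf x$. Therefore,

$$\langle\nabla F(\mathbf x),\mathbf d\rangle\ge F(\mathbf x+\mathbf d)-F(\mathbf x)\qquad\text{whenever }\mathbf d\ge\mathbf 0\text{ and }\mathbf x+\mathbf d\in[0,1]^{\mathcal N}.\tag{2}$$

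We also need the fact that the multilinear extension dominates the Lovász extension.

**Lemma 2.1** ([20]; see [21, Lemma 2.1]). *If $f$ is submodular, then $F(\mathbf x)\ge\int_0^1f(\{u: x_u\ge\lambda\})\,d\lambda$ for every $\mathbf x\in[0,1]^{\mathcal N}$.*

The next observation collects elementary consequences of symmetry. Its last part is a first sign of partial monotonicity.

**Observation 2.2.** *Let $f$ be non-negative, symmetric and submodular.*

1. *For every $S$ we have $f(S)\ge f(\varnothing)$. If $f$ is $m$-monotone, then also $f(\varnothing)\ge m\cdot f(S)$.*
2. *For $u\notin S$ we have $f(u\mid S)=-f(u\mid\mathcal N\setminus(S+u))$ and $|f(u\mid S)|\le f(\{u\})$.*
3. *$F$ is non-decreasing on $[0,1/2]^{\mathcal N}$.*

*Proof.* Part 1 holds because $2f(S)=f(S)+f(\mathcal N\setminus S)\ge f(\varnothing)+f(\mathcal N)$ and $f(\mathcal N)=f(\varnothing)$. The equality in Part 2 follows by complementing both sets in $f(S+u)-f(S)$. Both marginals in this equality are at most $f(u\mid\varnothing)\le f(\{u\})$, which gives the bound.

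When all coordinates of $\mathbf x$ equal $1/2$, the set $\mathtt R(\mathbf x)-u$ is distributed like its complement in $\mathcal N-u$. Part 2 then gives $\partial_uF(\mathbf x)=0$. Part 3 follows since $\partial_uF$ is non-increasing. ∎

## 3 Partial Monotonicity of Symmetric Functions

In this section we prove our replacement for Inequality (1). It bounds $F$ from below by the expected cut of a bipartite graph that is exact at a chosen set $O$. Two features are important later: one graph serves all vectors that respect a given order outside $O$, and the coordinates inside $O$ are unrestricted.

**Theorem 3.1.** *Let $f$ be non-negative, symmetric and submodular, let $O\subseteq\mathcal N$, and let $v_1,\dots,v_\ell$ be any ordering of $\mathcal N\setminus O$. There are weights $w(u,v)\ge0$, for $u\in O$ and $v\notin O$, whose sum is $f(O)-f(\varnothing)$, such that*

$$F(\mathbf z)\ge f(\varnothing)+\sum_{u\in O}\sum_{v\notin O}w(u,v)\cdot(z_u+z_v-2z_uz_v)$$

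*for every $\mathbf z\in[0,1]^{\mathcal N}$ obeying $1/2\ge z_{v_1}\ge\dots\ge z_{v_\ell}$.*

By Observation 2.2, subtracting $f(\varnothing)$ from $f$ preserves non-negativity. We therefore assume $f(\varnothing)=0$ in the rest of this section. Write $O=\{u_1,\dots,u_r\}$, and let

$$A_i=\{u_1,\dots,u_{i-1}\},\quad B_i=\{u_{i+1},\dots,u_r\},\quad W_j=\{v_1,\dots,v_j\},\quad Z_j=\{v_{j+1},\dots,v_\ell\}.$$

We define

$$w(u_i,v_j)=\tfrac12\big[f(u_i\mid A_i\cup W_{j-1})-f(u_i\mid A_i\cup W_j)\big],$$

which is non-negative by submodularity. Let $w(X,Y)$ be the total weight between $X\subseteq O$ and $Y\subseteq\mathcal N\setminus O$, and let $c$ be the cut function of the resulting bipartite graph.

**Lemma 3.2.** *The weights sum to $f(O)$. Moreover, for every $U\subseteq O$ and $0\le j\le\ell$,*

$$f(U\cup W_j)+f(U)\ge c(U\cup W_j)+c(U).$$

*Proof.* The weights of the edges from $u_i$ to $Z_j$ telescope. Since the complement of $(A_i\cup W_\ell)+u_i$ is $B_i$, Observation 2.2 gives

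$$\begin{aligned}2w(\{u_i\},Z_j)&=f(u_i\mid A_i\cup W_j)-f(u_i\mid A_i\cup W_\ell)\\&=f(u_i\mid A_i\cup W_j)+f(u_i\mid B_i).\end{aligned}\tag{3}$$

Summing over $i$ yields

$$2w(O,Z_j)=f(O\cup W_j)-f(W_j)+f(O).$$

For $j=0$, this says that the total weight is $f(O)$. For general $j$, it implies

$$w(O,W_j)=\tfrac12\big[f(O)+f(W_j)-f(O\cup W_j)\big]\le f(W_j).\tag{4}$$

The inequality holds because $f(O)=f(W_j\cup Z_j)\le f(W_j)+f(Z_j)$ and $f(Z_j)=f(O\cup W_j)$.

Now add the elements of $U$ to $W_j$ in increasing order of index, and add them to $\varnothing$ in decreasing order. By submodularity,

$$f(U\cup W_j)\ge f(W_j)+\sum_{u_i\in U}f(u_i\mid A_i\cup W_j)\qquad\text{and}\qquad f(U)\ge\sum_{u_i\in U}f(u_i\mid B_i).$$

Adding these inequalities and applying (3) and (4), we get

$$f(U\cup W_j)+f(U)\ge w(O,W_j)+2w(U,Z_j).$$

The right hand side is the sum of $c(U\cup W_j)=w(U,Z_j)+w(O\setminus U,W_j)$ and $c(U)=w(U,Z_j)+w(U,W_j)$. ∎

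For $U=O$, the lemma reads $f(O\cup W_j)\ge w(O,Z_j)$. Thus, the fraction of the weight that avoids $W_j$ plays the role of a monotonicity ratio for the pair $O\subseteq O\cup W_j$. By (4), the rest of the weight is covered by the value of $W_j$ itself. The next proof parallels the way in which (1) is proved in [21].

*Proof of Theorem 3.1.* Condition on $\mathtt R(\mathbf z)\cap O=U$, and let $T_\lambda=\{v\notin O:z_v\ge\lambda\}$. Every $T_\lambda$ is one of the sets $W_j$, and $T_\lambda=\varnothing$ for $\lambda>1/2$. Applying Lemma 2.1 to the submodular function $X\mapsto f(U\cup X)$ on $\mathcal N\setminus O$, and then Lemma 3.2, gives

$$\begin{aligned}
\mathbb E[f(\mathtt R(\mathbf z))\mid U]&\ge\int_0^1f(U\cup T_\lambda)\,d\lambda=\int_0^{1/2}\big[f(U\cup T_\lambda)+f(U)\big]\,d\lambda\\
&\ge\int_0^{1/2}\big[c(U\cup T_\lambda)+c(U)\big]\,d\lambda=\int_0^1c(U\cup T_\lambda)\,d\lambda=\mathbb E[c(\mathtt R(\mathbf z))\mid U].
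\end{aligned}$$

The last equality holds since the graph is bipartite, which makes $c(U\cup X)$ an affine function of $\mathbf 1_X$ for $X\subseteq\mathcal N\setminus O$. The theorem follows by taking expectation over $U$, because $\mathtt R(\mathbf z)$ cuts the edge $(u,v)$ with probability $z_u+z_v-2z_uz_v$. ∎

## 4 Maximization subject to a Down-Closed Constraint

Let $P$ be a solvable down-closed convex body. Call a set $S$ *feasible* if $\mathbf 1_S\in P$, let $OPT$ be a feasible set of maximum value, and let $k=\max\{1,\max_{\mathbf x\in P}\|\mathbf x\|_1\}$. Our main result is the following.

**Theorem 4.1.** *There is a randomized algorithm that, given $\varepsilon\in(0,1)$, the body $P$ and a non-negative $m$-monotone symmetric submodular function $f$, outputs $\mathbf y\in P\cap[0,1/2]^{\mathcal N}$ such that*

$$\mathbb E[F(\mathbf y)]\ge\Big(\frac{1+m}2-\varepsilon\Big)\cdot f(OPT).$$

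*The algorithm makes $O(kn^2/\varepsilon^2)$ value queries and runs in time polynomial in $n$ and $1/\varepsilon$.*

Every non-negative function is $0$-monotone, so the ratio is always at least $1/2-\varepsilon$.

We derive the theorem from an online guarantee. In the online problem, an adversary fixes non-negative symmetric submodular functions $f_1,\dots,f_L$. In round $t$ the learner chooses $\mathbf y^t\in P$, earns $F_t(\mathbf y^t)$, and may then query $f_t$. The learner knows an upper bound $M>0$ on the values of all feasible singletons.

**Theorem 4.2.** *Truncated Gradient Ascent (Algorithm 1) makes $n+1$ value queries per round, and for every feasible set $O$ it guarantees*

$$\sum_{t=1}^L\mathbb E[F_t(\mathbf y^t)]\ge\frac12\sum_{t=1}^L\big[f_t(O)+f_t(\varnothing)\big]-\frac32M\sqrt{knL}.$$

Section 4.1 constructs the ascent direction, and Section 4.2 proves both theorems.

### 4.1 A Comparison Inequality

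We associate two functions of a parameter $s\ge0$ with every number $x\in[0,1]$. For $x\ge1/2$, let $p_x(s)=1/2$ and $a_x(s)=0$. For $x<1/2$, let

$$\tau(x)=\frac{1+\ln(1-x)}{1-x},\qquad p_x(s)=1-(1-x)e^{x\cdot\min\{s,\tau(x)\}},\qquad a_x(s)=\begin{cases}1-p_x(s)&\text{if }s<\tau(x),\\0&\text{otherwise.}\end{cases}$$

Intuitively, $p_x$ runs Measured Continuous Greedy backwards from $x$ and stops at time $\tau(x)$. A late stop helps the analysis if the element belongs to the optimal solution, and an early stop helps if it does not. Parts 3 and 4 of the next lemma show that $\tau(x)$ meets both needs. The proof is a one-variable calculation, and it appears in Appendix A.

**Lemma 4.3.** *The above functions have the following properties.*

1. *$p_x(0)=\min\{x,1/2\}$, the function $p_x$ is continuous, and $p_x'(s)=-x\cdot a_x(s)$ for all but at most one $s$.*
2. *For every $s$, the value $p_x(s)$ lies in $[0,1/2]$ and is non-decreasing in $x$.*
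3. *For $x<1/2$, $\ \int_{\tau(x)}^\infty e^{-s}(1-p_x(s))\,ds=1/e$.*
4. *For $x<1/2$, $\ \int_0^\infty e^{-s}(1-2p_x(s))\,ds\ge\frac2e\cdot\max_{s\ge0}(1-2p_x(s))$.*

Given $\mathbf x\in[0,1]^{\mathcal N}$, let $\mathbf p_{\mathbf x}(s)$ and $\mathbf a_{\mathbf x}(s)$ be the vectors with coordinates $p_{x_u}(s)$ and $a_{x_u}(s)$. Our ascent direction is

$$\mathbf g_f(\mathbf x)=\int_0^\infty e^{-s}\cdot\mathbf a_{\mathbf x}(s)\odot\nabla F(\mathbf p_{\mathbf x}(s))\,ds.$$

**Proposition 4.4.** *Let $f$ be non-negative, symmetric and submodular. For every $\mathbf x\in[0,1]^{\mathcal N}$ and $O\subseteq\mathcal N$,*

$$F\big(\mathbf x\wedge\tfrac12\big)+\langle\mathbf g_f(\mathbf x),\mathbf 1_O-\mathbf x\rangle\ge\frac{f(O)+f(\varnothing)}2.$$

*Proof.* We omit the subscript $\mathbf x$. By Part 1 of Lemma 4.3, the chain rule and integration by parts,

$$\langle\mathbf g_f(\mathbf x),\mathbf x\rangle=-\int_0^\infty e^{-s}\frac{d}{ds}F(\mathbf p(s))\,ds=F\big(\mathbf x\wedge\tfrac12\big)-\int_0^\infty e^{-s}F(\mathbf p(s))\,ds.$$

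The vector $\mathbf z(s)=\mathbf p(s)+\mathbf a(s)\odot\mathbf 1_O$ belongs to $[0,1]^{\mathcal N}$. Hence, by (2),

$$\langle\mathbf g_f(\mathbf x),\mathbf 1_O\rangle\ge\int_0^\infty e^{-s}\big[F(\mathbf z(s))-F(\mathbf p(s))\big]\,ds.$$

Together, these give

$$F\big(\mathbf x\wedge\tfrac12\big)+\langle\mathbf g_f(\mathbf x),\mathbf 1_O-\mathbf x\rangle\ge\int_0^\infty e^{-s}F(\mathbf z(s))\,ds.\tag{5}$$

Order $\mathcal N\setminus O$ by non-increasing value of $x_v$. Since $z_v(s)=p_{x_v}(s)$ for $v\notin O$, Part 2 of Lemma 4.3 shows that Theorem 3.1 applies to all the vectors $\mathbf z(s)$ with the same weights. The right hand side of (5) is therefore at least $f(\varnothing)+\sum_{u\in O,v\notin O}w(u,v)\cdot q_{uv}$, where

$$q_{uv}=\int_0^\infty e^{-s}\big[z_u(s)+z_v(s)-2z_u(s)z_v(s)\big]\,ds.$$

The weights are non-negative and sum to $f(O)-f(\varnothing)$. Thus, it suffices to prove $q_{uv}\ge1/2$ for all $u\in O$ and $v\notin O$.

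If $x_u\ge1/2$ or $x_v\ge1/2$, then one of $z_u(s)$ and $z_v(s)$ is identically $1/2$, and so $q_{uv}=1/2$.

Otherwise, let $\beta=\max_s(1-2p_{x_v}(s))$, and write

$$z_u+z_v-2z_uz_v=\tfrac12+\tfrac12(1-2z_v)-(1-z_u)(1-2z_v).$$

The factor $1-z_u(s)$ is $0$ for $s<\tau(x_u)$ and equals $1-p_{x_u}(s)$ afterwards. Parts 3 and 4 of Lemma 4.3 now yield

$$\begin{aligned}q_{uv}&\ge\frac12+\frac12\int_0^\infty e^{-s}(1-2p_{x_v}(s))\,ds-\beta\int_{\tau(x_u)}^\infty e^{-s}(1-p_{x_u}(s))\,ds\\&\ge\frac12+\frac\beta e-\frac\beta e=\frac12.\qquad∎\end{aligned}$$

### 4.2 Analysis of Truncated Gradient Ascent

Let $\mathcal N_0$ consist of the elements $u$ for which $\{u\}$ is feasible. It can be found by maximizing each coordinate over $P$, and it contains every feasible set. We replace $P$ with its subset in which all coordinates outside $\mathcal N_0$ are zero. This subset is down-closed and solvable, and it has the same feasible sets. The ground set of the objective is unchanged, so symmetry is preserved.

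> **Algorithm 1: Truncated Gradient Ascent$(P,L,M)$**
>
> Let $\mathbf x^1\leftarrow\mathbf 0$, $\ \eta\leftarrow M^{-1}\sqrt{k/(nL)}$ and $\delta\leftarrow1/(2L\sqrt n)$. For $t=1,\dots,L$:
>
> 1. Play $\mathbf y^t\leftarrow\mathbf x^t\wedge\frac12$.
> 2. Draw $s\ge0$ with density $e^{-s}$, and then draw $R\sim\mathtt R(\mathbf p_{\mathbf x^t}(s))$.
> 3. Set $\hat g^t_u\leftarrow a_{x^t_u}(s)\cdot f_t(u\mid R-u)$ for $u\in\mathcal N_0$, and $\hat g^t_u\leftarrow0$ for $u\notin\mathcal N_0$.
> 4. Let $\mathbf x^{t+1}$ be a point of $P$ within distance $\delta$ of the Euclidean projection of $\mathbf x^t+\eta\hat{\mathbf g}^t$ onto $P$.

Since $P$ is down-closed, $\mathbf y^t\in P$. Line 3 needs only the values of $R$ and of the $n$ sets that differ from it in one element.

Line 4 can be implemented with linear optimization over $P$. After $j$ iterations, the Frank–Wolfe method [16] minimizes the squared distance to a given point over $P$ up to an error of $O(n/j)$. This error also bounds the squared distance from the iterate to the exact projection, so $O(n/\delta^2)$ iterations suffice.

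*Proof of Theorem 4.2.* Let $\mathbf o=\mathbf 1_O$. Observation 2.2 and the bound $0\le a_x(s)\le1$ give $\|\hat{\mathbf g}^t\|_2^2\le nM^2$. An exact projection does not increase the distance to $\mathbf o\in P$. The error in Line 4 adds at most $2\sqrt n\,\delta=1/L$ to the squared distance. Hence,

$$\|\mathbf x^{t+1}-\mathbf o\|_2^2\le\|\mathbf x^t-\mathbf o\|_2^2-2\eta\langle\hat{\mathbf g}^t,\mathbf o-\mathbf x^t\rangle+\eta^2nM^2+1/L.$$

Summing over $t$, and using $\|\mathbf o\|_2^2\le k$ and $k\ge1$, we get

$$\sum_{t=1}^L\langle\hat{\mathbf g}^t,\mathbf o-\mathbf x^t\rangle\le\frac{k+\eta^2nM^2L+1}{2\eta}\le\frac{3k}{2\eta}=\frac32M\sqrt{knL}.\tag{6}$$

Conditioned on $\mathbf x^t$, the expectation of $\hat{\mathbf g}^t$ agrees with $\mathbf g_{f_t}(\mathbf x^t)$ on $\mathcal N_0$, and $\mathbf o-\mathbf x^t$ vanishes outside $\mathcal N_0$. Proposition 4.4 therefore gives

$$\mathbb E[F_t(\mathbf y^t)]+\mathbb E[\langle\hat{\mathbf g}^t,\mathbf o-\mathbf x^t\rangle]\ge\tfrac12\big[f_t(O)+f_t(\varnothing)\big].$$

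The theorem follows by summing this inequality over $t$ and applying (6). ∎

*Proof of Theorem 4.1.* Let $M=\max_{u\in\mathcal N_0}f(\{u\})$, and note that $M\le f(OPT)$. If $\mathcal N_0=\varnothing$ or $M=0$, then the empty set is optimal and we output $\mathbf 0$.

Otherwise, run Algorithm 1 for $L=\lceil3kn/\varepsilon^2\rceil$ rounds with $f_t=f$, and output $\mathbf y=\mathbf y^t$ for a uniformly random $t$. By Theorem 4.2 and Observation 2.2,

$$\mathbb E[F(\mathbf y)]\ge\frac{f(OPT)+f(\varnothing)}2-\varepsilon M\ge\Big(\frac{1+m}2-\varepsilon\Big)\cdot f(OPT).\qquad∎$$

## 5 Maximization subject to Cardinality and Matroid Constraints

We now turn to the discrete problems. Throughout this section, $f$ is a non-negative $m$-monotone symmetric submodular function, matroids are given by independence oracles, and approximation ratios hold in expectation. The first theorem covers the constraint $|S|\le k$ as a special case.

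**Theorem 5.1.** *For every $\varepsilon>0$, there is a polynomial time $(\frac{1+m}2-\varepsilon)$-approximation algorithm for maximizing $f$ over the independent sets of a matroid.*

The constraint $|S|=k$, for which Feldman [13] obtained $0.432$, is not down-closed. Nevertheless, we can handle it because our fractional solution lies in the region where $F$ is monotone.

**Theorem 5.2.** *The same ratio can be obtained for maximizing $f$ over the bases of a matroid that has either two disjoint bases or two bases whose union is $\mathcal N$. In particular, it can be obtained subject to $|S|=k$ for every $k$.*

These guarantees cannot be improved.

**Theorem 5.3.** *Fix $m\in[0,1)$ and $\varepsilon>0$. No algorithm with polynomially many value queries has approximation ratio $\frac{1+m}2+\varepsilon$ for maximizing $f$ subject to $|S|\le k$, or subject to $|S|=k$, where $k$ is part of the input.*

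### 5.1 Analysis of the Rounding

We use randomized pipage rounding [8], as extended to non-monotone functions by Vondrák [22, Lemma B.3 of the arXiv version]. Given a point $\mathbf y$ in the polytope $P_{\mathcal M}$ of a matroid $\mathcal M$, it produces in polynomial time an independent set $S$ with $\mathbb E[f(S)]\ge F(\mathbf y)$ for every submodular $f$. If $\|\mathbf y\|_1$ equals the rank of $\mathcal M$, then $S$ is a base. The rounding never queries $f$, so it also turns Theorem 4.2 into a guarantee for a learner that plays independent sets.

*Proof of Theorem 5.1.* The polytope $P_{\mathcal M}$ is down-closed and solvable. Apply Theorem 4.1 to it and round the output. ∎

*Proof of Theorem 5.2.* Assume first that $\mathcal M$ has two disjoint bases. Theorem 4.1 gives a point $\mathbf y$ of $Q=P_{\mathcal M}\cap[0,1/2]^{\mathcal N}$. Use linear programming to find $\mathbf y'\in Q$ that maximizes $\|\mathbf y'\|_1$ subject to $\mathbf y'\ge\mathbf y$. Then $\mathbf y'$ is a maximal vector of $Q$, and $F(\mathbf y')\ge F(\mathbf y)$ by Observation 2.2.

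Since $P_{\mathcal M}$ is a polymatroid, all maximal vectors of $Q$ have the same coordinate sum [7]. This sum is the rank of $\mathcal M$, because the average of the two disjoint bases belongs to $Q$. Hence, rounding $\mathbf y'$ yields a base. It attains the claimed ratio even against the best independent set.

If two bases of $\mathcal M$ cover $\mathcal N$, then the dual matroid has two disjoint bases. We solve the problem for the dual and return the complement of the solution, which has the same value by symmetry. Finally, the uniform matroid of rank $k$ falls under the first case when $k\le n/2$, and under the second case otherwise. ∎

### 5.2 Inapproximability

Feige et al. [12] proved that, for every constant $\varepsilon'>0$, a $(1/2+\varepsilon')$-approximation for unconstrained maximization of a non-negative symmetric submodular function requires exponentially many value queries, even for randomized algorithms.

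*Proof of Theorem 5.3.* Suppose that such an algorithm exists. By trying every $k$, we get an algorithm with the same ratio for the unconstrained $m$-monotone problem.

Let $h$ be any non-negative symmetric submodular function, let $h^*$ be its maximum, and let $M=\max_uh(\{u\})$. Since $M\le h^*\le nM$, one of $O(\log n)$ guesses of the form $\gamma=(1+\varepsilon)^jM$ obeys $h^*\le\gamma\le(1+\varepsilon)h^*$.

For this guess, let $b=\frac m{1-m}\gamma$. The function $h+b$ is $m$-monotone because $b\ge m(h^*+b)$. On this function, the algorithm finds a set $S$ with

$$\mathbb E[h(S)]\ge\Big(\frac{1+m}2+\varepsilon\Big)(h^*+b)-b\ge\Big(\frac{1+m}2+\varepsilon\Big)h^*-\frac{m\gamma}2\ge\frac{1+\varepsilon}2\cdot h^*.$$

Running the algorithm within its query budget for every guess, and keeping the best output, contradicts [12]. ∎

## 6 Applications

### 6.1 Sensor Placement

Let $(X_u)_{u\in\mathcal N}$ be finitely supported random variables, or jointly Gaussian variables with a positive definite covariance matrix. The mutual information criterion of [18] is

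$$f(S)=I(X_S;X_{\mathcal N\setminus S})=H(X_S)+H(X_{\mathcal N\setminus S})-H(X_{\mathcal N}).$$

It is non-negative and symmetric, and it is submodular because entropy is.

**Corollary 6.1.** *Given value queries to the mutual information criterion, it can be maximized within a factor of $1/2-\varepsilon$ in polynomial time subject to any matroid constraint.*

This covers a bound on the number of sensors, quotas for disjoint regions, and locations that must be predicted but cannot host a sensor. It requires no assumption on the kernel or the discretization.

### 6.2 Combining Coverage and Cuts

A summarization objective may add a monotone coverage term to a symmetric term. The sum need not be monotone or symmetric. However, it is *posimodular*, meaning that $f(S)+f(T)\ge f(S\setminus T)+f(T\setminus S)$ for all $S$ and $T$. This is immediate for the monotone term, and it follows for the symmetric term by applying submodularity to $S$ and $\mathcal N\setminus T$.

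**Corollary 6.2.** *There is a polynomial time $(1/2-\varepsilon)$-approximation algorithm for maximizing a non-negative posimodular submodular function subject to a matroid constraint.*

*Proof.* We use a standard symmetrization. Add a new element $r$, and define $f'(S)=f(S)$ and $f'(S+r)=f(\mathcal N\setminus S)$ for $S\subseteq\mathcal N$. Then $f'$ is non-negative and symmetric.

The inequality $f'(X)+f'(Y)\ge f'(X\cup Y)+f'(X\cap Y)$ follows from the submodularity of $f$ when $r$ belongs to both sets or to neither. For $X=S$ and $Y=T+r$, it is the posimodular inequality for $S$ and $\mathcal N\setminus T$. It remains to make $r$ a loop of the matroid and apply Theorem 5.1 with $m=0$. ∎

## 7 Conclusion

We have shown that $1/2$ is the optimal ratio for maximizing a non-negative symmetric submodular function subject to a cardinality, matroid or down-closed convex constraint. The main step was to construct a graph that tracks the loss of monotonicity along a chain, whereas [21] uses a single monotonicity ratio.

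Our results do not cover the bases of an arbitrary matroid, for which Lee et al. [19] gave the ratio $1/3-\varepsilon$. It would also be interesting to know whether the ratio $1/2-\varepsilon$ can be obtained deterministically under constraints, as it can without them [5].

## A Proof of Lemma 4.3

Part 1 follows by differentiating the definition of $p_x$. For the other parts, note that $\tau(0)=1$ and $\tau'(x)=\ln(1-x)/(1-x)^2\le0$. Thus, on $[0,1/2)$ the function $\tau$ is non-increasing and $0<2-2\ln2\le\tau(x)\le1$. The definition of $\tau$ can also be rewritten as

$$(1-x)e^{x\tau(x)}=e^{\tau(x)-1}.\tag{7}$$

**Part 2.** For $x<1/2$, Equation (7) and the bound $\tau(x)\le1$ give

$$1-p_x(s)=\min\big\{(1-x)e^{x\cdot\min\{s,1\}},\ e^{\tau(x)-1}\big\}.$$

Both expressions in the minimum equal $1$ at $x=0$ and are non-increasing in $x$. Hence, $p_x(s)$ is non-negative and non-decreasing for $x\in[0,1/2)$. In this range $p_x(s)\le x<1/2$, while $p_x(s)=1/2$ for $x\ge1/2$.

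**Part 3.** By (7), $1-p_x(s)=e^{\tau(x)-1}$ for $s\ge\tau(x)$. The integral is therefore $e^{-\tau(x)}\cdot e^{\tau(x)-1}=1/e$.

**Part 4.** Write $\tau=\tau(x)$ and $\kappa=2/e$. We have

$$\int_0^\tau e^{-s}(1-p_x(s))\,ds=1-e^{-(1-x)\tau}=1-\frac1{e(1-x)}.$$

Together with Part 3, this gives

$$\int_0^\infty e^{-s}(1-2p_x(s))\,ds=1+\kappa-\frac\kappa{1-x}.$$

By (7), $\max_s(1-2p_x(s))=\kappa e^\tau-1$. Let $d=2-\frac1{1-x}\in(0,1]$. The claim is then equivalent to

$$\kappa^2e^\tau\le1+\kappa d.\tag{8}$$

Since $\tau=(2-d)(1-\ln(2-d))$,

$$\ln(\kappa^2e^\tau)=d(\ln2-1)-(2-d)\ln(1-d/2)\le d\ln2-\frac{d^2}4.$$

The inequality follows by taking $h=d/2$ in

$$-(1-h)\ln(1-h)=h-\sum_{i\ge2}\frac{h^i}{i(i-1)}\le h-\frac{h^2}2.$$

On the other hand, $\ln(1+\kappa d)\ge\kappa d-\kappa^2d^2/2$. Therefore,

$$\ln(1+\kappa d)-\ln(\kappa^2e^\tau)\ge(\kappa-\ln2)\,d-\Big(\frac{\kappa^2}2-\frac14\Big)d^2\ge0,$$

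because $\kappa-\ln2>0.04$, $\ \kappa^2/2-1/4<0.03$ and $d\le1$. This proves (8). ∎

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[3] A. A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[4] H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Adv. Math.*, 1992.

[5] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Trans. Algorithms*, 2018.

[6] N. Buchbinder and M. Feldman. Constrained submodular maximization via a nonsymmetric technique. *Math. Oper. Res.*, 2019.

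[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[8] G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[9] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[10] V. Chepoi and B. Fichet. A note on circular decomposable metrics. *Geom. Dedicata*, 1998.

[11] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma and M. Singh. On the approximation of submodular functions. arXiv:1304.4948.

[12] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[13] M. Feldman. Maximizing symmetric submodular functions. *ACM Trans. Algorithms*, 2017.

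[14] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

[15] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[16] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[17] R. Iyer. *Submodular Optimization and Machine Learning: Theoretical Results, Unifying and Scalable Algorithms, and Applications*. PhD thesis, University of Washington, 2015.

[18] A. Krause, A. Singh and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *J. Mach. Learn. Res.*, 2008.

[19] J. Lee, V. S. Mirrokni, V. Nagarajan and M. Sviridenko. Maximizing nonmonotone submodular functions under matroid or knapsack constraints. *SIAM J. Discrete Math.*, 2010.

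[20] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[21] L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. In *NeurIPS*, 2022. arXiv:2202.03051.

[22] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[23] Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
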